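# On the Optimal Accuracy of Approximation Schemes for Smooth Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, under the Gap Exponential Time Hypothesis (Gap-ETH), how the cost of approximating smooth integer programs depends on the accuracy. Under this hypothesis Smooth Quadratic Programming, even in positive form, cannot be approximated within $\varepsilon n^2$ in time $2^{o(1/\varepsilon^2)}n^{O(1)}$. The previous lower bound had exponent $1/\varepsilon$. For smooth programs of fixed degree $l\ge2$ without side constraints we give a matching deterministic parallel scheme. Thus, under Gap-ETH, the least error attainable for these programs has the same order in NC as in polynomial time, namely $n^l/\sqrt{\log n}$. The conditional lower bound extends to dense MAX CUT, MAX DICUT, MAX-$k$-SAT and Maximum Product Arrangement. Under Gap-ETH it also shows that the exponent of the $n^{O(\varepsilon^{-2}\log n)}$ algorithm for free games is optimal. Finally, with no hypothesis, we show that the Sum of Squares hierarchy needs degree $\Omega(1/\varepsilon^2)$ on dense MAX CUT, which matches the known upper bound.

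## 1 Introduction

A quadratic program in $n$ Boolean variables is *smooth* when its quadratic coefficients are $O(1)$ and its linear coefficients are $O(n)$. These programs, and their analogues of higher degree, describe the dense instances of many combinatorial problems. Arora, Karger and Karpinski [5] approximated them within $\varepsilon n^2$ in time $n^{O(1/\varepsilon^2)}$. Serna and Xhafa [20] carried the method to NC for positive programs, using $n^{O(1/\varepsilon^2)}$ processors. They applied it to dense MAX CUT, MAX DICUT, MAX-$k$-SAT and Maximum Product Arrangement. For dense constraint satisfaction, Frieze and Kannan [12] and Mathieu and Schudy [16] gave faster randomized schemes, the latter with running time $2^{O(1/\varepsilon^2)}$ plus a polynomial.

The quantity $1/\varepsilon^2$ appears in all these schemes, since it is the number of samples needed to estimate an average within $\varepsilon$. It also bounds the number of rounds needed by convex hierarchies [10, 22]. To our knowledge, the lower bounds stop at its square root. The Exponential Time Hypothesis (ETH) directly gives $2^{\Omega(1/\sqrt\varepsilon)}$, as noted in [21]. Duplicating the variables of a sparse gap instance gives $2^{\Omega(1/\varepsilon)}$ under Gap-ETH, and Sum of Squares degree $\Omega(1/\varepsilon)$ from [13, 19]. The bounds of [11, 14] are essentially tight in the density or the Frobenius norm of the instance, but give no better exponent for error $\varepsilon n^2$.

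The same gap occurs over large alphabets. Aaronson, Impagliazzo and Moshkovitz [1] estimate the value of a free game in time $n^{O(\varepsilon^{-2}\log n)}$, while their lower bound under ETH is $n^{\tilde\Omega(\varepsilon^{-1}\log n)}$.

We show that the exponent $1/\varepsilon^2$ is the right one: for running times under Gap-ETH, and for the Sum of Squares degree unconditionally. On the positive side, we give a deterministic parallel scheme with $2^{O(1/\varepsilon^2)}n^{O(1)}$ processors for smooth programs without side constraints. It stays in NC down to $\varepsilon=\Theta(1/\sqrt{\log n})$. Under Gap-ETH no polynomial-time algorithm reaches $\varepsilon=o(1/\sqrt{\log n})$. Under ETH alone, none reaches $(\log n)^{-1/2-\delta}$ for a constant $\delta>0$.

The main step is a reduction. A sparse program with $m$ terms has a gap of order $m$, which is only a $1/m$ fraction of the dense scale $m^2$. We write its objective as a squared Euclidean norm and rotate it by a Hadamard matrix. We then simulate each square by a constant number of Boolean variables. The new program still has $O(m)$ variables and bounded coefficients, but its gap has order $m^{3/2}$. Each new variable depends on many old ones, so the usual transfer of Sum of Squares bounds by substitution fails. We show instead that products of linearly many new variables can be jointly approximated in low enough degree.

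Several ingredients come from elsewhere. Flattening a vector by random signs and a Hadamard matrix is the device of Ailon and Chazelle [3]. Embeddings of Euclidean norms were used in hardness reductions in [18, 7]. Filling an instance with a pseudorandom pattern follows Ailon and Alon [2]. The grouping used for free games is a form of birthday repetition [1, 6].

## 2 Definitions

A **smooth degree-$l$ program** asks to maximize $p(x)$ over $x\in\{0,1\}^n$. Here $p$ is an integer polynomial of degree at most $l$ whose degree-$i$ coefficients are at most $Cn^{l-i}$ in absolute value, for fixed $l\ge2$ and $C\ge2$. **Smooth QP** is the case $l=2$. In **Positive Smooth QP** the coefficients are non-negative and packing constraints are allowed. We only use constraints $x_i+x_j\le1$ on disjoint pairs.

For these programs, *error $\varepsilon$* means additive error $\varepsilon n^l$. For the combinatorial problems of Sections 5.1 and 5.2 it means relative error $\varepsilon$. As in [20], a graph is *dense* if its minimum degree is $\Omega(n)$, and a $k$-CNF formula is dense if it has $\Omega(n^k)$ clauses. Algorithms are deterministic and logarithms are binary.

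For a matrix $A$ we write $\|A\|$ for the spectral norm, and
$$\operatorname{val}(A)=\max_{y,x}\ y^TAx=\max_x\|Ax\|_1,$$
where $x,y$ range over sign vectors. The maximum is unchanged if their entries range over $[-1,1]$. For a power of two $D$, $H^{(D)}$ is the Sylvester–Hadamard matrix of order $D$. It is symmetric, its entries are $\pm1$, its rows are orthogonal, and at least half the entries of each row are $1$.

A **pseudo-expectation of degree $2t$** is a linear functional $L$ on the functions of degree at most $2t$ on $\{\pm1\}^n$, with $L(1)=1$ and $L(f^2)\ge0$ whenever $\deg f\le t$. By Cauchy–Schwarz it has absolute value at most $1$ on each monomial. The degree-$2t$ Sum of Squares relaxation of $\max p$ is $\max_L L(p)$.

**ETH** states that, for some $c>0$, 3-SAT with $m$ clauses cannot be decided in time $O(2^{cm})$. **Gap-ETH** [9, 15] states the same for distinguishing satisfiable formulas from those in which every assignment violates some fixed fraction of the clauses.

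**Sparse Gap QP**, with constants $d$ and rational $\gamma>0$, is the following problem. We are given a loopless multigraph with $m$ edges, maximum degree at most $d$ and no isolated vertices, a sign $\sigma_e$ for each edge, and a number $q_0\in[\gamma m,4m]$. For a sign vector $x$ put
$$z_e(x)=x_u+\sigma_ex_v\quad(e=uv),\qquad q(x)=\sum_e z_e(x)^2 .$$
We must distinguish *yes instances*, with $\max q\ge q_0$, from *no instances*, with $\max q\le q_0-\gamma m$. If all signs are $-1$, then $q$ is four times the size of a cut. The following is known.

**Theorem 1** *(a) Under Gap-ETH there are $d,\gamma$ and $c_0>0$ such that Sparse Gap QP cannot be solved in time $O(2^{c_0m})$.*

*(b) Under ETH there are $d,\gamma$ such that it cannot be solved in time $2^{O(m^{1-\delta})}$ for any $\delta>0$.*

Part (a) follows from the standard reductions [17]: pass to not-all-equal triples, replace each triple by a triangle, and bound the degree using expanders. Each step has linear size. Part (b) is [11, Theorem 6.1].

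## 3 Approximating Smooth Programs in NC

We begin with the upper bound. It follows the exhaustive sampling of [5, 20]. The difference is that we require the estimates to be good only on average, which removes the factor $\log n$ from the sample size.

**Theorem 2** *For a smooth degree-$l$ program, an assignment with error $\varepsilon$ can be found in parallel time $\varepsilon^{-2}\log^{O(1)}n$ with $2^{O(1/\varepsilon^2)}n^{O(1)}$ processors. In particular, error $c/\sqrt{\log n}$ is attainable in NC for every constant $c>0$.*

**Proof.** Substitute $x_i=(1+X_i)/2$ and reduce by $X_i^2=1$. The result is multilinear, and its degree-$i$ coefficients are still $O(n^{l-i})$. Let $N$ be the least power of two with $N\ge2n$, and let $X$ range over $\mathcal B=[-1,1]^n\times\{1\}^{N-n}$. Multiply each degree-$i$ monomial by the $(l-i)$-th power of the average of $X_{n+1},\dots,X_{2n}$. For a constant $C'$, the objective becomes $C'N^lP_\emptyset(X)$, where
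$$P_I=t_I\in[-1,1]\quad(I\in[N]^l),\qquad P_I(X)=\operatorname*{avg}_{i\in[N]}X_iP_{Ii}(X)\quad(I\in[N]^j,\ j<l).$$
Choose a perfect square $k=O(1/\varepsilon^2)$ with $4lC'N^l/\sqrt k\le\varepsilon n^l$. If $k>N$ we try all assignments, so assume $k\le N$.

A *table* $r$ assigns a number $r_I\in[-1,1]$ to every sequence $I$ of length at most $l$, with $r_I=t_I$ at length $l$. Define the convex function
$$\Delta_r(X)=\sum_{j=0}^{l-1}\ \operatorname*{avg}_{I\in[N]^j}\Big|r_I-\operatorname*{avg}_iX_ir_{Ii}\Big| .$$
For $X\in\mathcal B$, the average of $|P_I(X)-r_I|$ at length $j$ is at most that at length $j+1$ plus the $j$-th term of $\Delta_r(X)$. Hence
$$|P_\emptyset(X)-r_\emptyset|\le\Delta_r(X).\tag{1}$$

We generate tables as follows. Identify $[N]$ with $GF(N)$ and fix $k$ distinct elements $a$. For $j=l-1,\dots,0$, choose $\alpha,\beta\in GF(N)$ and $k$ signs $u_a$. Put $i_a=\alpha a+\beta$, and set $r_I=\frac1k\sum_au_ar_{Ii_a}$ for all $I$ of length $j$. We treat all $(N^22^k)^l$ choices in parallel.

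Let $X^*$ be optimal. For random $\alpha,\beta$ the $i_a$ are uniform and pairwise independent. With $u_a=X^*_{i_a}$, the number $r_I$ therefore has mean $\operatorname{avg}_iX_i^*r_{Ii}$ and variance at most $1/k$. So at each level some choice makes the corresponding term of $\Delta_r(X^*)$ at most $1/\sqrt k$. One of our tables thus has $\Delta_r(X^*)\le l/\sqrt k$.

For each table, run $k$ projected subgradient steps on $\Delta_r$ over $\mathcal B$, starting at the center, with step size $N/(l\sqrt k)$. The subgradients have entries at most $l/N$ in absolute value, hence norm at most $l/\sqrt N$. The starting point is within $\sqrt N$ of a minimizer. By the standard bound [8, Theorem 3.2], the average iterate $X$ is within $l/\sqrt k$ of the minimum value. For the good table, (1) applied to $X^*$ and to $X$ gives
$$P_\emptyset(X)\ge P_\emptyset(X^*)-3l/\sqrt k .$$

Move each $X_i$ to a nearest multiple of $2/N$, losing at most $l/N\le l/\sqrt k$. The polynomials of degree less than $l$ over $GF(N)$ give $N^l$ sign vectors whose coordinates are $l$-wise independent with these means. By multilinearity, one of them is at least as good as the fractional point. We output the best assignment found over all tables.

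All numbers have a common denominator of $O(\log n)$ bits. Each subgradient step takes polylogarithmic time, and the final maximum takes $O(k+\log n)$ rounds of comparisons. □

## 4 Lower Bounds for Smooth Quadratic Programming

In this section we prove our two main results. The first applies even to algorithms that only estimate the optimum value. It also bounds the total work of any parallel algorithm.

**Theorem 3** *Consider smooth degree-$l$ programs for a fixed $l\ge2$, or Positive Smooth QP.*

*(a) Under Gap-ETH there is $c>0$ such that no scheme achieves error $\varepsilon$ in time $2^{c/\varepsilon^2}n^{O(1)}$. Moreover, no polynomial-time algorithm achieves error $o(1/\sqrt{\log n})$.*

*(b) Under ETH, for every $\delta\in(0,1/2)$, no scheme achieves error $\varepsilon$ in time $2^{O(\varepsilon^{-2+\delta})}n^{O(1)}$. Moreover, no polynomial-time algorithm achieves error $(\log n)^{-1/2-\delta}$.*

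**Theorem 4** *There is $c>0$ with the following property. For every sufficiently small $\varepsilon$ and every power of two $n\ge\varepsilon^{-2}$, there is a simple graph with $n$ vertices and minimum degree at least $n/3$ on which a Sum of Squares relaxation of degree at least $c/\varepsilon^2$ exceeds the maximum cut by at least $\varepsilon n^2$.*

Theorem 3 will follow from the next statement, in which $\operatorname{mc}(G)$ is the size of a maximum cut. From now on $m$ is sufficiently large, and constants may depend on $d$ and $\gamma$.

**Theorem 5** *There are constants $C_1,c_1>0$ with the following property. Given an instance of Sparse Gap QP and a power of two $n\ge C_1m$, we can compute in time $n^{O(1)}$ a list of $m^{O(1)}$ pairs $(G_s,k_s)$, where $G_s$ is a simple graph with $n$ vertices and minimum degree at least $n/3$, such that:*

- *for a no instance, $\operatorname{mc}(G_s)\le k_s$ for every $s$;*
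- *for a yes instance, $\operatorname{mc}(G_s)\ge k_s+c_1n^2/\sqrt m$ for some $s$.*

### 4.1 Reducing Sparse Gap QP to Bilinear Programs

Fix a power of two $K\ge212(2d+1)/\gamma$. The reduction has a parameter $D$, a power of four with $K^2\le D\le m$. No constant below depends on $D$. Put
$$a=\sqrt D/K,\qquad T=K^2,\qquad \psi(h)=\sum_{t=1}^T\big(|h+ta|+|h-ta|\big).$$
The function $\psi$ is our substitute for a square.

**Lemma 1** *Let $\rho(h)=(D+h^2)/K+h^4/(K^2D)$. For every real $h$,*
$$\frac{h^2-\rho(h)}a\ \le\ \psi(h)-aT(T+1)\ \le\ \frac{h^2}a .$$

**Proof.** Since $|h+u|+|h-u|=2\max(|h|,|u|)$, the middle expression equals $2\sum_{t=1}^T(|h|-ta)_+$. The summand is non-increasing in $t$. Comparison with the integral over $[0,\infty)$ gives the upper bound. Comparison with the integral over $[1,T+1]$ gives the lower bound
$$\frac{(|h|-a)_+^2-(|h|-(T+1)a)_+^2}{a}\ \ge\ \frac{h^2-2a|h|-h^4/(Ta)^2}{a}.$$
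Finally, $2a|h|\le(D+h^2)/K$ and $(Ta)^2=K^2D$. □

Color the edges greedily so that they form at most $2d$ matchings. Cut each matching into *blocks* of $D$ edges, with possibly one smaller block. The number $p$ of blocks satisfies
$$p\le m/D+2d,\qquad pD\le(2d+1)m .$$
Within each block, identify the edges with distinct columns of $H^{(D)}$.

Let $\mathcal S$ be a list of $m^{O(1)}$ vectors in $\{\pm1\}^m$ such that the coordinates of a random member are unbiased and 4-wise independent. Such a list is constructible in polynomial time [4]. For $s\in\mathcal S$, a block $\beta$ and $j\in[D]$, define
$$h_{\beta j}(x)=\sum_{e\in\beta}H^{(D)}_{je}s_ez_e(x).$$
Orthogonality gives, for every $s$ and $x$,
$$\sum_{\beta,j}h_{\beta j}(x)^2=D\,q(x).\tag{2}$$
Independence gives
$$\mathbb E_sh_{\beta j}^2=\sum_{e\in\beta}z_e^2,\qquad \mathbb E_sh_{\beta j}^4=\sum_{e\in\beta}z_e^4+3\sum_{\substack{e,e'\in\beta\\ e\ne e'}}z_e^2z_{e'}^2 .\tag{3}$$

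Give each block $Ta=K\sqrt D\le D$ new sign variables $r_{\beta,1},\dots,r_{\beta,Ta}$. The matrix $A_s$ has a column for each variable $x_u$ or $r_{\beta,i}$. For each $(\beta,j,t,\pm)$ with $t\in[T]$, it has a row containing the coefficients of
$$h_{\beta j}(x)\pm(r_{\beta,1}+\dots+r_{\beta,ta}).\tag{4}$$
Each block is a matching, so all entries of $A_s$ lie in $\{0,\pm1\}$. There are $O(m)$ rows and columns. Put
$$\Phi=pD\,aT(T+1),\qquad \tau=\Phi+K\sqrt D\,(q_0-\gamma m).$$

**Lemma 2** *Both $\tau$ and $\operatorname{val}(A_s)$ are $O(m\sqrt D)$. For a no instance, $\operatorname{val}(A_s)\le\tau$ for every $s$. For a yes instance, $\operatorname{val}(A_s)\ge\tau+4m\sqrt D$ for some $s$.*

**Proof.** The two rows (4) contribute at most $2\max(|h_{\beta j}|,ta)$ to $\|A_s(x,r)\|_1$, with equality when $r$ is all ones. Hence
$$\operatorname{val}(A_s)=\max_x\sum_{\beta,j}\psi(h_{\beta j}(x)).$$
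Lemma 1, (2) and $D/a=K\sqrt D$ give $\operatorname{val}(A_s)\le\Phi+K\sqrt D\max q$. Since $\Phi=O(m\sqrt D)$ and $q\le4m$, the first two claims follow.

Suppose $q(x)\ge q_0$. As $|z_e|\le2$, the two moments in (3) are at most $4D$ and $48D^2$. So $\mathbb E_s\rho(h_{\beta j})\le53D/K$, and the lower bound of Lemma 1 yields
$$\mathbb E_s\sum_{\beta,j}\psi(h_{\beta j})\ \ge\ \Phi+K\sqrt D\Big(q_0-\frac{53pD}K\Big)\ \ge\ \tau+\tfrac34\gamma Km\sqrt D\ \ge\ \tau+4m\sqrt D .\tag{5}$$
Some $s$ attains at least the average. □

### 4.2 From Bilinear Programs to Dense Graphs

**Proof of Theorem 5.** Choose $D$ with $m/4<D\le m$, so that $p\le2d+4$. Fix $s$ and write $A=A_s$. Let
$$B=\begin{pmatrix}0&A\\A^T&0\end{pmatrix},$$
a matrix of order $n_0=O(m)$. By Lemma 2 there is a constant $\eta\in(0,1/10]$ for which we always have
$$4\eta\operatorname{val}(A)\le m\sqrt D.\tag{6}$$
Put $R=\lfloor\eta n/(2n_0)\rfloor$ and $g=R^2m\sqrt D$. When $C_1$ is large we have $g=\Omega(n^2/\sqrt m)$, with a constant independent of $C_1$.

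The graph has $2Rn_0\le\eta n$ *active* vertices $(i,\sigma,c)\in[n_0]\times\{\pm1\}\times[R]$. The remaining vertices, an even number, are *passive*. Define a symmetric $n\times n$ matrix $W$ by
$$W_{(i,\sigma,c),(i',\sigma',c')}=\sigma\sigma'B_{ii'},$$
with zeros in the passive rows and columns. Its diagonal and its row sums are zero. For $\xi\in[-1,1]^n$ put $w_i=\frac1{2R}\sum_{\sigma,c}\sigma\xi_{(i,\sigma,c)}\in[-1,1]$. Then
$$\xi^TW\xi=4R^2w^TBw,\qquad|\xi^TW\xi|\le8R^2\operatorname{val}(A).\tag{7}$$

Let $Z$ agree with $H^{(n)}$ at the off-diagonal positions where $W$ is zero, and vanish elsewhere. The off-diagonal entries of $W+Z$ are $\pm1$. Join $u$ and $v$ in $G_s$ when this entry is $1$. Off the diagonal, each row differs from the row of $H^{(n)}$ in at most $\eta n$ places. Every degree is therefore at least $n/2-\eta n-1\ge n/3$.

We claim that $\|Z\|=O(\sqrt n)$. The support of a row of $A$ is determined by $(\beta,t)$. The support of a column $x_u$ is determined by the set of blocks meeting $u$, and that of a column $r_{\beta,i}$ by $(\beta,\lceil i/a\rceil)$. Since $p$ and $T$ are bounded, the rows of $W$ have only $O(1)$ different supports. Group the rows by support. After adding the diagonal of $H^{(n)}$ to $Z$, each group forms a submatrix of $H^{(n)}$ padded with zeros, and so has norm at most $\sqrt n$. This proves the claim. Taking $C_1$ large, we obtain
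$$n\|Z\|\le g/4.\tag{8}$$

For every real vector $\xi$,
$$4\sum_{uv\in E(G_s)}\xi_u\xi_v=\Big(\sum_u\xi_u\Big)^2-\sum_u\xi_u^2+\xi^T(W+Z)\xi.\tag{9}$$
Thus the cut defined by a sign vector $\xi$ satisfies
$$8\operatorname{cut}(\xi)=4|E(G_s)|+n-\Big(\sum_u\xi_u\Big)^2-\xi^TW\xi-\xi^TZ\xi.\tag{10}$$
Define $k_s$ by $8k_s=4|E(G_s)|+n+8R^2\tau+g/4$. If $\operatorname{val}(A)\le\tau$, then (7), (8) and (10) give $\operatorname{mc}(G_s)\le k_s$.

Conversely, suppose $y^TA(x,r)\ge\tau+m\sqrt D$ for some sign vectors. Put
$$w=(-y,x,r),\qquad \xi_{(i,\sigma,c)}=\sigma w_i,\tag{11}$$
and give half the passive vertices each sign. Then $\sum_u\xi_u=0$ and $-\xi^TW\xi=8R^2y^TA(x,r)\ge8R^2\tau+8g$. By (8) and (10), $\operatorname{cut}(\xi)\ge k_s+g/2$. Lemma 2 completes the proof. □

**Proof of Theorem 3.** The maximum cut of a graph is the optimum of the Smooth QP with objective $\sum_u\deg(u)x_u-2\sum_{uv\in E}x_ux_v$. Multiplying by $n^{l-2}$ gives a smooth degree-$l$ program. The maximum cut is also the optimum of the positive program
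$$\text{maximize }\sum_{uv\in E}(x_ux'_v+x_vx'_u)\quad\text{subject to }x_u+x'_u\le1 ,$$
because by monotonicity the constraints may be taken tight. By Theorem 5 there is therefore a constant $c'>0$ such that, for any power of two $n\ge C_1m$, Sparse Gap QP is decided by $m^{O(1)}$ estimates with error $c'/\sqrt m$.

First take $n\le2C_1m$ and $\varepsilon=c'/\sqrt m$. A scheme as in (a) decides Sparse Gap QP in time $2^{cm/c'^2}m^{O(1)}$. This contradicts Theorem 1(a) when $c<c_0c'^2$. A scheme as in (b) takes time $2^{O(m^{1-\delta/2})}$, contradicting Theorem 1(b).

Now consider a polynomial-time algorithm, and let $O(n^t)$ bound its time together with that of the construction. For (a), take $\log n=\lceil c_0m/(2t)\rceil$. The error is $o(1/\sqrt m)$ and the total time is $2^{c_0m/2}m^{O(1)}$. For (b), take $\log n=\lceil m^{1-\delta}\rceil$. The error is again $o(1/\sqrt m)$, since $(1-\delta)(1/2+\delta)>1/2$, and the time is $2^{O(m^{1-\delta})}$. Both contradict Theorem 1. □

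### 4.3 Extension to the Sum of Squares Hierarchy

We use the theorem of Grigoriev and Schoenebeck [13, 19] in the following form. Fix $\Delta$, and take $\Delta N$ independent random equations $x_ix_jx_kx_l=\pm1$ in $N$ variables. With probability $1-o(1)$ there is a pseudo-expectation of degree $\Omega(N)$ that maps the left side of every equation to its right side.

**Lemma 3** *For $\gamma=1/8$, some constant $d$ and every large $N$, there is a no instance of Sparse Gap QP with $m=\Theta(N)$ that has a pseudo-expectation $L$ of degree $\Omega(m)$ with $L(q)=q_0$.*

**Proof.** Take a random system with $\Delta$ a large constant. By the Chernoff and union bounds, with probability $1-o(1)$ every assignment violates at least $2/5$ of the equations. Delete the equations containing a variable that occurs more than $320\Delta$ times. An equation meets at most $16\Delta$ others in expectation, so it is deleted with probability at most $1/20$. With probability at least $1/2$ we thus delete at most a tenth of the equations. Fix a system with all these properties and with the pseudo-expectation above. Every assignment violates at least $3/10$ of the $M_0=\Theta(N)$ remaining equations.

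Write each equation as $\ell_1\ell_2\ell_3\ell_4=-1$, where each $\ell_j$ is a variable or its negative. Give it four new variables $w_i$ and the sixteen terms
$$\sum_{i,j=1}^4\big(w_i+H^{(4)}_{ij}\ell_j\big)^2=32+2w^TH^{(4)}\ell .$$
The norm $\|H^{(4)}\ell\|_1$ is $8$ if the equation holds and $4$ otherwise. The maximum over $w$ is therefore $44-4\ell_1\ell_2\ell_3\ell_4$. With $m=16M_0$ and $q_0=48M_0$, we get $\max q\le q_0-2.4M_0\le q_0-m/8$.

An optimal $w_i$ is a function of four variables. Substituting these functions in the pseudo-expectation loses only a constant factor in degree and gives $L(q)=48M_0$. □

Apply Section 4.1 to this instance, with $m/4<D\le m$. Fix all the variables $r_{\beta,i}$ to $1$.

**Lemma 4** *For some $s$ there is a pseudo-expectation $\hat L$ of degree $\Omega(m)$ in the variables $(x,y)$ with $\hat L\big(y^TA_s(x,\mathbf 1)\big)\ge\tau+m\sqrt D$.*

**Proof.** We may assume that $L$ has degree $4J$, where $J=\Theta(m)$ is odd. For a complex function $f$ on the cube, let $\|f\|_*$ be the sum of the absolute values of its multilinear coefficients. This norm is submultiplicative. Extend $L$ linearly to all functions by giving value zero to monomials of degree above $4J$. Then $|L(f)|\le\|f\|_*$. We shall also use
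$$\sum_{j\ge J}u^j/j!\le(eu/J)^J\le e^{-3J}\qquad(0\le u\le J/100).\tag{12}$$

*The functional.* Let $\theta>0$ be a small constant, chosen below. Take an odd real trigonometric polynomial $\varphi$, of large period, with $|\varphi|\le1$ everywhere and $\varphi\ge1-\theta$ on $[\theta/2,2/\theta]$. A Fejér mean of a suitable continuous periodic function has these properties. Considering separately $|v|<\theta/2$, $\theta/2\le|v|\le2/\theta$ and $|v|>2/\theta$, we get
$$v\varphi(v)\ge|v|-\theta(1+v^2)\qquad(v\in\mathbb R).\tag{13}$$
By the Fejér–Riesz theorem, $1-\varphi^2=|\zeta|^2$ for a complex trigonometric polynomial $\zeta$. Choose constants $\Lambda,M\ge1$ such that $\varphi$ and $\zeta$ are both combinations of functions $e^{\mathrm i\lambda v}$ with $|\lambda|\le\Lambda$, whose coefficients have absolute sum at most $M$.

For each row $i$ of $A_s$ put $v_i(x)=(A_s(x,\mathbf 1))_i/\sqrt D$. Given $x$, let the $y_i$ be independent signs with means $\varphi(v_i(x))$. Define
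$$L'(f)=L\big(\mathbb E_{y\mid x}f(x,y)\big).$$
Clearly $L'(1)=1$. We show that $L'$ has large value for some $s$, and that it is almost positive for every $s$.

*The value.* We have $L'(y^TA_s(x,\mathbf 1))=\sqrt D\sum_iL(v_i\varphi(v_i))$. Let $\varphi_J$ be the Taylor polynomial of $\varphi$ at zero of degree $J-1$, and put
$$P(v)=v\varphi_J(v)+M\Lambda^Jv^{J+1}/J! .$$
Since $J+1$ is even, Taylor's theorem gives $P(v)\ge v\varphi(v)$ on $\mathbb R$. Also $\|v_i\|_*\le2\sqrt D+K=O(\sqrt m)$, so (12) gives
$$\|P(v_i)-v_i\varphi(v_i)\|_*\le2M\|v_i\|_*e^{-3J}=o(1).\tag{14}$$

Fix $(\beta,j)$ and write $h=h_{\beta j}$. Its $2T$ rows have $v_i=(h\pm ta)/\sqrt D$. Summing over these rows, (13) and Lemma 1 give
$$\sqrt D\sum_i\big(P(v_i)+\theta(1+v_i^2)\big)\ \ge\ aT(T+1)+\frac{h^2-\rho(h)}a$$
for every real $h$. The difference of the two sides is a non-negative univariate polynomial of degree at most $J+1$. It is therefore a sum of squares, and $L$ preserves the inequality.

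Apply $L$, sum over $(\beta,j)$ and average over $s$. Since $\|z_e\|_*=2$, the values of $L$ on the two polynomials in (3) are at most $4D$ and $48D^2$. By (2) and the computation in (5), the right side becomes at least $\tau+4m\sqrt D$.

On the left, $\mathbb E_sL(v_i^2)\le4+K^2$ and there are $O(m)$ rows. We can thus choose $\theta$ so that the terms containing it total at most $m\sqrt D$. By (14), replacing $P(v_i)$ by $v_i\varphi(v_i)$ costs $o(m\sqrt D)$. Hence, for some $s$,
$$L'\big(y^TA_s(x,\mathbf 1)\big)\ge\tau+2m\sqrt D.\tag{15}$$

*Positivity.* Let $\nu=\lfloor\kappa m\rfloor\le J$, for a small constant $\kappa>0$. Let $f=\sum_Uc_U(x)\prod_{i\in U}y_i$ be real of degree at most $\nu$. For fixed $x$, the products $\prod_{i\in S}(y_i-\varphi(v_i))$ are orthogonal, with squared norms $\prod_{i\in S}|\zeta(v_i)|^2$. Expanding $f$ in these products gives
$$\mathbb E_{y\mid x}f^2=\sum_{|S|\le\nu}|F_S|^2,\qquad F_S=\sum_{U\supseteq S}c_U\prod_{i\in U\setminus S}\varphi(v_i)\prod_{i\in S}\zeta(v_i).$$
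Each $F_S$ is a combination, with absolute coefficient sum at most $M^\nu\|f\|_*$, of functions
$$\chi(x)\exp\Big(\mathrm i\sum_i\lambda_iv_i(x)\Big).$$
Here $\chi$ is a monomial of degree at most $\nu$, $|\lambda_i|\le\Lambda$, and at most $\nu$ of the $\lambda_i$ are non-zero.

The constant term of $\sum_i\lambda_iv_i$ contributes a factor of modulus one. To bound the linear part, let $\mu_{\beta j}$ be the sum of the $\lambda_i$ over the $2T$ rows belonging to $(\beta,j)$. The linear part is
$$\ell(x)=\sum_e\alpha_es_ez_e(x),\qquad \alpha_e=\frac1{\sqrt D}\sum_j\mu_{\beta j}H^{(D)}_{je}\quad(e\in\beta).$$
By orthogonality and Cauchy–Schwarz, $\sum_e\alpha_e^2\le\sum_{\beta,j}\mu_{\beta j}^2\le2T\Lambda^2\nu$. So, for small $\kappa$,
$$\|\ell\|_*\le2\sum_e|\alpha_e|\le2\Lambda\sqrt{2T\nu m}\le J/100 .$$

Replace every $e^{\mathrm i\ell}$ in $F_S$ by its Taylor polynomial of degree $J-1$. The result $F_S^0$ has degree at most $2J$. Applying $L$ to the squares of its real and imaginary parts gives $L(|F_S^0|^2)\ge0$. Moreover, by (12),
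$$\|F_S-F_S^0\|_*\le M^\nu\|f\|_*e^{-3J},\qquad\|F_S\|_*,\ \|F^0_S\|_*\le M^\nu\|f\|_*e^{J}.$$
Consequently $L(|F_S|^2)\ge-2M^{2\nu}\|f\|_*^2e^{-2J}$.

Let $Q$ be the number of monomials of degree at most $\nu$ in the $O(m)$ variables $(x,y)$. Then $Q\le\exp(O(\kappa\log(1/\kappa))m)$. Let $\mathbb E_0$ denote uniform expectation over $(x,y)$. There are at most $Q$ sets $S$, and $\|f\|_*^2\le Q\,\mathbb E_0f^2$. For small $\kappa$ we conclude that
$$L'(f^2)\ge-2Q^2M^{2\nu}e^{-2J}\,\mathbb E_0f^2\ge-e^{-J}\,\mathbb E_0f^2 .$$

Therefore $\hat L=(L'+e^{-J}\mathbb E_0)/(1+e^{-J})$ is a pseudo-expectation of degree $2\nu$. The objective has uniform mean zero and $\tau=O(m\sqrt D)$, so (15) gives the stated value. □

**Proof of Theorem 4.** Build $G_s$ from the instance of Lemma 3, with the $s$ of Lemma 4. Since this is a no instance, $\operatorname{mc}(G_s)\le k_s$.

The substitution (11) has degree one, so it turns $\hat L$ into a pseudo-expectation of the same degree in $\xi$. Under it $\sum_u\xi_u$ vanishes identically. On the cube $n\|Z\|-\xi^TZ\xi$ is a sum of squares of linear forms, so $\hat L(\xi^TZ\xi)\le g/4$ by (8). Now (10) gives
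$$\hat L(\operatorname{cut})\ge k_s+g/2\ge\operatorname{mc}(G_s)+\Omega(n^2/\sqrt m).$$
Take $N=\lfloor c'/\varepsilon^2\rfloor$ in Lemma 3. For a small constant $c'$ we have $n\ge C_1m$ and a gap of at least $\varepsilon n^2$. The degree is $\Omega(m)=\Omega(1/\varepsilon^2)$. □

## 5 Applications

We now apply the reduction to the combinatorial problems considered in [20], and then to free games. The proof of Theorem 3 applies to any problem for which the graphs $G_s$ yield, in polynomial time, instances on $\Theta(n)$ vertices or variables with a relative gap $\Omega(1/\sqrt m)$.

### 5.1 MAX CUT, MAX DICUT, MAX-$k$-SAT

For MAX CUT the required gap is Theorem 5. For MAX DICUT, replace each edge by two opposite arcs. This preserves the value of every cut.

For MAX-2-SAT, replace the edge $uv$ by the clauses $x_u\vee x_v$ and $\bar x_u\vee\bar x_v$. The number of violated clauses equals the number of uncut edges.

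For $k>2$, add $n$ new variables. Extend each 2-clause by every set of $k-2$ new variables, with each of the $2^{k-2}$ sign patterns. There are $\Theta(n^k)$ clauses. An assignment violates exactly $\binom n{k-2}$ of them for each uncut edge, and no others. The relative gap is again $\Omega(1/\sqrt m)$.

These problems are also smooth programs without side constraints, and their dense instances have optimum $\Omega(n^l)$. So Theorem 2 applies, and we obtain the following.

**Theorem 6** *The lower bounds of Theorem 3, under the same hypotheses, hold for dense MAX CUT, MAX DICUT and MAX-$k$-SAT, for every fixed $k\ge2$. For each of them relative error $O(1/\sqrt{\log n})$ is attainable in NC, while under Gap-ETH relative error $o(1/\sqrt{\log n})$ is not attainable in polynomial time.*

### 5.2 Maximum Product Arrangement

This problem, introduced in [20], asks for a bijection $f:V\to[n]$ maximizing $\operatorname{PA}(f)=\sum_{uv\in E}f(u)f(v)$. We use the graphs $G_s$ unchanged.

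Write $f=\frac{n+1}2\mathbf 1+\frac n2\xi$, so that $\xi\in[-1,1]^n$. The sums $\sum_uf(u)$ and $\sum_uf(u)^2$ do not depend on $f$, and $W\mathbf 1=0$. By (9), there is a number $\Gamma_n$ depending only on $n$ such that
$$\frac{16}{n^2}\operatorname{PA}(f)=\Gamma_n+\xi^TW\xi+\frac4{n^2}f^TZf .$$
The last term has absolute value at most $4n\|Z\|\le g$. For a no instance, (7) bounds the right side by $\Gamma_n+8R^2\tau+g$.

For a yes instance, take the $s$ of Lemma 2 and a sign vector $w^*$ with $w^{*T}Bw^*=2\operatorname{val}(A)$. Exactly $Rn_0$ active vertices have $\sigma w_i^*=1$. Give them the largest labels, and give the other active vertices the smallest. The vector $w$ in (7) then satisfies $\|w-w^*\|_\infty\le\eta$. By bilinearity and (6),
$$\xi^TW\xi\ge8R^2(1-2\eta)\operatorname{val}(A)\ge8R^2\tau+4g .$$
The two cases therefore differ in $\operatorname{PA}$ by at least $n^2g/8=\Omega(n^4/\sqrt m)$. Since $\operatorname{PA}\le n^4$, this proves the following.

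**Theorem 7** *The lower bounds of Theorem 3, under the same hypotheses, hold for Maximum Product Arrangement on dense graphs.*

### 5.3 Free Games

A *free game* [1] has question sets $X,Y$, answer sets $\Sigma_1,\Sigma_2$ and a payoff $V:X\times Y\times\Sigma_1\times\Sigma_2\to[0,1]$. Two players receive independent uniform questions and answer without communicating. The value is the largest expected payoff. The size $n$ is the number of entries of $V$.

**Theorem 8** *Under Gap-ETH there are $c,\varepsilon_0>0$ such that, for every fixed $\varepsilon\in(0,\varepsilon_0]$, the value of a free game cannot be estimated within additive error $\varepsilon$ in time $O(n^{c\,\varepsilon^{-2}\log n})$.*

**Proof.** We use Section 4.1 with a value of $D$ depending only on $\varepsilon$. Put $b=\lceil\sqrt{m/D}\rceil$, so that $m\le b^2D\le4m$. Divide the $p\le(2d+1)b^2$ blocks into $O(b)$ *bundles* of at most $b$ blocks.

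A question to the second player is a bundle together with a triple $(j,t,\pm)$. The answer gives a sign to the row $(\beta,j,t,\pm)$ for each block $\beta$ of the bundle. There are $O(bD)$ such questions, and they partition the rows of $A_s$.

Each bundle involves at most $3bD$ columns, and each column occurs in at most $d$ blocks. We can therefore color the columns greedily with $3dbD$ colors so that the columns of any one bundle get different colors. Split the color classes into groups of at most $b$ columns. This gives $3dbD+O(m/b)=O(bD)$ groups. A question to the first player is a group, and the answer gives a sign to each of its columns. Pad all answers to $b$ bits.

For a pair of questions, consider the part of $y^TA_s(x,r)$ on their rows and columns. At most one column of the group occurs in the bundle, and it is non-zero in at most $d$ of these rows. The partial sum $u$ thus lies in $[-d,d]$. Let the payoff be $\frac12+\frac u{2d}$.

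Strategies correspond to sign vectors, so the game has value
$$\frac12+\frac{\operatorname{val}(A_s)}{2d\,|X||Y|}.$$
Since $|X||Y|=O(b^2D^2)=O(mD)$, Lemma 2 gives a gap of at least $c_2/\sqrt D$, with $c_2>0$ independent of $D$.

Let $D$ be the largest power of four with $c_2/\sqrt D\ge3\varepsilon$. Then $D\varepsilon^2\ge c_2^2/36$, and $D\ge K^2$ if $\varepsilon_0$ is small. For large $m$ the size is $n=O(b^2D^2)4^b\le2^{3b}$, so the games can be written down in time $2^{O(\sqrt m)}$. Finally,
$$n^{c\varepsilon^{-2}\log n}\le2^{9cb^2/\varepsilon^2}\le2^{1296\,cm/c_2^2}.$$
For a small $c$ independent of $\varepsilon$, estimating the $m^{O(1)}$ values in this time would contradict Theorem 1(a). □

## Open Questions

Does ETH alone give the sharp bounds of Theorem 3(a)? Our reduction is linear in $m$, so the only loss is in Theorem 1(b). For Maximum Product Arrangement we have proved only the lower bound, and we ask for a deterministic parallel scheme with $2^{O(1/\varepsilon^2)}n^{O(1)}$ processors. It would also be interesting to know whether some NP-hard constraint problem over a larger domain, such as multiway cut, admits additive error $\varepsilon n^2$ with an exponent smaller than $1/\varepsilon^2$.
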